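# Testing Sign Rank from Polynomially Many Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many entries of a sign matrix must be read to decide whether it has sign rank at most $d$ or is $\epsilon$-far from every such matrix. Equivalently, we test whether some $d$-dimensional feature map makes a given family of concepts linearly separable. Known methods need a number of queries exponential in $d$. We give a non-adaptive tester with one-sided error that makes $\tilde O(d^4/\epsilon^2)$ queries, whatever the size of the matrix. For $d\ge14$, every one-sided tester needs $\Omega(d^2/\epsilon^2)$ queries even if it is adaptive, so our dependence on $\epsilon$ is optimal up to logarithmic factors. The same algorithm estimates the distance to sign rank $d$ within $\epsilon$ from $\tilde O(d^4/\epsilon^4)$ entries. The analysis rests on a generalization bound that holds for all $d$-dimensional feature maps at once, with no norm, margin or capacity restriction.

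## 1 Introduction

The sign rank of $M\in\{-1,+1\}^{m\times n}$ is the least $d$ for which there are vectors $u_i,v_j\in\mathbb R^d$ with $M_{ij}\langle u_i,v_j\rangle>0$ for all $i,j$. When rows are concepts and columns are instances, it is the dimension complexity of the concept class (Ben-David et al., 2002). It also governs unbounded-error communication (Paturi and Simon, 1986), collaborative prediction (Srebro et al., 2004) and embedding-based retrieval (Weller et al., 2025). In learning, a representation that errs on a few entries is usually acceptable (Kamath et al., 2020). We therefore call $M$ *$\epsilon$-far* if at least an $\epsilon$ fraction of its entries must be flipped to reach sign rank at most $d$. A tester must distinguish matrices of sign rank at most $d$ from $\epsilon$-far ones by querying entries.

Testers with $\mathrm{poly}(d/\epsilon)$ queries are known for the real rank (Krauthgamer and Sasson, 2003), the Boolean rank (Parnas et al., 2021) and, more recently, the binary rank (Parnas, 2026; Bshouty, 2026). To our knowledge, the same question has remained open for the sign rank. The general methods for semi-algebraic properties (Gishboliner and Shapira, 2017) give a polynomial in $1/\epsilon$ whose degree grows with $d$.

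There are two obstacles. First, small sign rank imposes no linear relations: the matrix with $M_{ij}=+1$ exactly when $j\ge i$ has sign rank two and full real rank. Second, the vectors cannot be rounded to a fixed grid, since realizing a sign pattern can require exponentially many bits (Goodman et al., 1989).

We answer the question affirmatively. The tester has two steps:

1. sample $\tilde O(d^3/\epsilon)$ rows and columns, and query $\tilde O(d^4/\epsilon^2)$ random entries of the resulting submatrix;
2. accept if some matrix of sign rank at most $d$ agrees with the answers.

The main task is to show that a good fit on the sample implies a good fit on the whole matrix. We prove that any embedding of the columns has nearly the same error on the sampled rows as on all rows. Although an embedding has $nd$ free parameters, its errors on the sampled rows are approximately determined by the combinatorial type of a few random columns.

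We also prove that one-sided testers need $\Omega(d^2/\epsilon^2)$ queries. Hence the one-sided query complexity is $\tilde\Theta(\epsilon^{-2})$ for each fixed $d\ge14$, with or without adaptivity. Throughout, $\tilde O$ hides powers of $\ln(d/\epsilon)$ and no dependence on $m$ or $n$.

## 2 Related Work

We compare our results with earlier work on rank testing, dense optimization and representation learning.

**Testing Matrix Ranks.** The real rank can be tested with $O(d^2/\epsilon^2)$ non-adaptive queries (Krauthgamer and Sasson, 2003), later improved to $\tilde O(d^2/\epsilon)$ (Balcan et al., 2019). Parnas et al. (2021) gave a polynomial tester for the Boolean rank and a tester exponential in $d$ for the binary rank. Parnas (2026) obtained a polynomial bound for the binary rank, and Bshouty (2026) gave a non-adaptive one-sided tester with $\tilde O(d^4/\epsilon^2)$ queries. A matrix of Boolean or binary rank $d$ has at most $2^d$ distinct rows, whereas no such bound holds for sign rank.

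The closest results for sign rank are the removal lemmas of Alon et al. (2007) and Gishboliner and Shapira (2017). They use bounded VC dimension to partition a matrix into nearly constant blocks. The number of parts is $(1/\epsilon)^{\Omega(d)}$ in general. We do not use a partition.

**Subsampling Dense Problems.** The value of a dense constraint satisfaction problem over a finite alphabet can be estimated from a random subproblem (Goldreich et al., 1998; Alon et al., 2003; Barak et al., 2011). Rudelson and Vershynin (2007) obtain sharp bounds for the cut norm by symmetrization. From this literature we take the idea of describing a solution by its values on a small sample. Its bounds depend on the alphabet size, which is infinite here. Cohen-Addad et al. (2024) give polynomial-time approximation schemes for dense problems over the reals.

**Learning Representations.** Bounds on the number of tasks needed to learn a representation depend on the complexity of the class of feature maps (Baxter, 2000; Maurer et al., 2016; Aliakbarpour et al., 2024). These works let each task have its own instance distribution. Our Theorem 1 removes the dependence on the class when the instance distribution is shared. For sign matrices, Srebro et al. (2004) bound the generalization error of rank-$d$ predictors with a sample size nearly linear in $d(m+n)$.

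Our proofs use several classical tools: the counting of order types (Goodman and Pollack, 1986), the random-sample packing argument of Dudley (1978), and relative deviation bounds with chaining (Vapnik, 1998; Srebro et al., 2010). The lower bound uses sparse random instances, as Bogdanov and Trevisan (2004) do for bipartiteness. Our completion step fits each column separately from a few entries, as Krishnamurthy and Singh (2013) and Wan et al. (2018) do for real low-rank matrices.

## 3 Main Results

We first describe the algorithm and then state its guarantees and the lower bound.

### 3.1 The Proposed Algorithm

Let $\mu$ and $\nu$ be arbitrary distributions on the rows and columns, accessed only by sampling. The usual testing model is the uniform case. For $U=(u_i)_{i\in[m]}$ and $V=(v_j)_{j\in[n]}$ with $u_i,v_j\in\mathbb R^d$, call $(i,j)$ an *error* if $M_{ij}\langle u_i,v_j\rangle\le0$. Define
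$$
L_{\mu,\nu}(U,V)=\Pr_{i\sim\mu,\,j\sim\nu}\big[M_{ij}\langle u_i,v_j\rangle\le0\big],\qquad \Delta=\min_{U,V}L_{\mu,\nu}(U,V).
$$
There are finitely many error patterns, so all minima and maxima over $U$ and $V$ are attained. A small perturbation makes every inner product nonzero without creating errors. Thus $\Delta$ is the distance under $\mu\times\nu$ from $M$ to the matrices of sign rank at most $d$.

> **Algorithm 1: Fitting a Sign Matrix from Sampled Entries**
>
> **Input:** $d\ge1$ and integers $s,q,t\ge2$.
>
> 1. Draw $s$ rows from $\mu$ and $s$ columns from $\nu$, independently. Let $\hat\mu$ and $\hat\nu$ be their empirical distributions.
> 2. Draw a list $\mathcal O$ of $q$ independent positions from $\hat\mu\times\hat\nu$, and query them.
> 3. Find $(\tilde U,\tilde V)$ minimizing the fraction $L_{\mathcal O}(U,V)$ of errors in $\mathcal O$. Let $\hat\Delta$ be the minimum.
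> 4. Draw $t$ independent rows from $\hat\mu$. For each column $j$, choose $\hat v_j$ with the fewest errors against $\tilde U$ on these rows.
> 5. Draw $t$ independent columns from $\nu$. For each row $i$, choose $\hat u_i$ with the fewest errors against $\hat V$ on these columns.
>
> **Output:** $\hat\Delta$ and $(\hat U,\hat V)$.

Testing and distance estimation use only Steps 1–3, which make $q$ non-adaptive queries. Steps 4–5 complete the matrix with $(m+n)t$ further queries.

Step 3 can be performed in time $q^{O(sd)}$ by enumerating sign conditions (Basu et al., 2006), which is independent of $m$ and $n$. Time polynomial in $1/\epsilon$ is not to be expected, because deciding whether the sign rank is at most three is NP-hard (Bhangale and Kopparty, 2015).

### 3.2 Theoretical Guarantees

We write $\|Y\|=(\mathrm EY^2)^{1/2}$ for a random variable $Y$. The letter $C$ denotes an absolute constant that may change between occurrences. The error of a column embedding $V$ on row $i$ is
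$$
\ell_V(i)=\min_{u\in\mathbb R^d}\ \Pr_{j\sim\nu}\big[M_{ij}\langle u,v_j\rangle\le0\big].
$$
We begin with a bound that is uniform over all embeddings.

**Theorem 1.** *For every $M,\mu,\nu,d$ and $s\ge2$, the empirical distribution $\hat\mu$ of $s$ independent rows drawn from $\mu$ satisfies*
$$
\Big\|\max_V\Big|\sqrt{\mathrm E_{i\sim\hat\mu}\,\ell_V(i)}-\sqrt{\mathrm E_{i\sim\mu}\,\ell_V(i)}\Big|\Big\|\le C\ln^2(s)\sqrt{\frac{d^3}{s}}.
$$

Regard the rows as classification tasks with a common instance distribution. With constant probability, every feature map that linearly separates $\tilde O(d^3/\epsilon)$ random tasks then has expected error at most $\epsilon$ on a new task. The feature map may be an arbitrary function. Applying Theorem 1 to the rows and then to the columns gives the guarantee for our algorithm.

**Theorem 2.** *Let $\eta\in(0,1/2]$ and $\Lambda=\ln(d/\eta)$. There are*
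$$
s=O(d^3\Lambda^4/\eta^2),\qquad q=O(d^4\Lambda^5/\eta^4),\qquad t=O(d\Lambda/\eta^2)
$$
*such that, for every $M,\mu,\nu$, Algorithm 1 satisfies*
$$
\big\|\sqrt{\hat\Delta}-\sqrt\Delta\big\|\le\eta\qquad\text{and}\qquad \mathrm E\,L_{\mu,\nu}(\hat U,\hat V)\le(\sqrt\Delta+\eta)^2.
$$

**Corollary 1.** *Let $\epsilon\in(0,1/2]$. The following tasks can be performed with non-adaptive queries.*

*(a) With $O(d^4\epsilon^{-2}\ln^5(d/\epsilon))$ queries, always accept if $M$ has sign rank at most $d$, and reject with probability at least $3/4$ if $\Delta\ge\epsilon$.*

*(b) With the same order of queries, distinguish $\Delta\le\epsilon/2$ from $\Delta\ge\epsilon$ with probability at least $3/4$.*

*(c) With $O(d^4\epsilon^{-4}\ln^5(d/\epsilon))$ queries, estimate $\Delta$ within $\epsilon$ with probability at least $3/4$.*

The tester in (a) samples only $\tilde O(d^3/\epsilon)$ rows and columns. Consequently, every $\epsilon$-far matrix contains a submatrix of that side length with sign rank greater than $d$.

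The second bound of Theorem 2 gives a rank-$d$ predictor with expected error at most $\Delta+\epsilon$ from $\tilde O((m+n)d/\epsilon^2+d^4/\epsilon^4)$ entries. Each optimization problem solved along the way has size independent of $m$ and $n$.

A tester is *one-sided* if it always accepts matrices of sign rank at most $d$ and rejects $\epsilon$-far matrices with probability at least $2/3$.

**Theorem 3.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $d\ge14$, $0<\epsilon\le\epsilon_0$ and $m,n\ge d/\epsilon$, and let $\mu,\nu$ be uniform. Every one-sided tester, adaptive or not, makes at least $cd^2/\epsilon^2$ queries in the worst case.*

For one-sided testers, the sign rank is therefore harder than the real rank by a factor of nearly $1/\epsilon$.

## 4 Analysis

We derive the theorems from a sequence of lemmas. The central covering argument is given here, and the remaining lemmas are proved in the appendix.

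### 4.1 Proof of Theorem 1

Let $P$ be a distribution on a finite set $\Omega$, and let $\mathcal G$ be a finite class of functions $\Omega\to[0,1]$. Write $Pg$ for the mean of $g$, and $P_Xg$ for its average over a sample $X$ of $k$ independent points. Set
$$
\mathrm{dev}_X(\mathcal G)=\max_{g\in\mathcal G}\big|\sqrt{P_Xg}-\sqrt{Pg}\big|.
$$
For $z\in\Omega^{2k}$, let $\mathcal F(z)=\{(\sqrt{g(z_1)},\dots,\sqrt{g(z_{2k})}):g\in\mathcal G\}$.

**Lemma 1.** *Let $k\ge2$.*

*(a) If the functions in $\mathcal G$ take values in $\{0,1\}$ and $|\mathcal F(z)|\le\Pi$ for every $z$, then $\|\mathrm{dev}_X(\mathcal G)\|\le4\sqrt{\ln(2\Pi)/k}$.*

*(b) Let $K\ge1$. Suppose that, for every $z$ and every $\gamma\in[1/(4k),1]$, the set $\mathcal F(z)$ has a $\gamma$-cover in the maximum norm of size at most $\exp(K/\gamma^2)$. Then $\|\mathrm{dev}_X(\mathcal G)\|\le C\ln(k)\sqrt{K/k}$.*

For a list $T$ of columns, define $\ell_V^T$ like $\ell_V$, with $\nu$ replaced by the empirical distribution of $T$.

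**Lemma 2.** *For a fixed list $T$ of $r$ columns, there are at most $(50d(r+1)^d)^{rd}$ distinct functions $\ell_V^T$ as $V$ varies.*

Next we pass from a fixed list of columns to the distribution $\nu$. No single list has to work for all embeddings. It is enough to find one that works for half of a packing, and this is why $n$ does not appear.

**Lemma 3.** *Let $s\ge\max(2,d)$, let $z$ be a list of $2s$ rows, and let $\gamma\in[1/(4s),1]$. The vectors $f_V=(\sqrt{\ell_V(i)})_{i\in z}$ have a $\gamma$-cover in the maximum norm of size at most $\exp(Cd^3\ln^2(s)/\gamma^2)$.*

*Proof.* Draw a list $T$ of $r=\lceil C_1d\ln(s)/\gamma^2\rceil$ independent columns from $\nu$, where $C_1$ is a large absolute constant. The assumptions give $r\le32C_1s^4$.

Fix $V$ and consider the class
$$
\mathcal E_V=\big\{j\mapsto\mathbf 1[M_{ij}\langle u,v_j\rangle\le0]\ :\ i\in z,\ u\in\mathbb R^d\big\}.
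$$
By the sign-pattern bound (Lemma 7), it has at most $2s(100r)^d$ patterns on any $2r$ columns. Lemma 1(a) gives
$$
\|\mathrm{dev}_T(\mathcal E_V)\|^2\le\frac{16d\ln(400sr)}{r}\le\frac{16\,(5\ln s+\ln(12800C_1))}{C_1\ln s}\,\gamma^2\le\frac{\gamma^2}{16}
$$
when $C_1$ is large enough. Call $T$ *good for $V$* if $\mathrm{dev}_T(\mathcal E_V)\le\gamma/2$. By Markov's inequality, this has probability at least $1/2$. When $T$ is good for $V$, minimizing over $u$ yields
$$
\Big|\sqrt{\ell_V^T(i)}-\sqrt{\ell_V(i)}\Big|\le\gamma/2\qquad\text{for all }i\in z.\tag{1}
$$

Now take a maximal family $V_1,\dots,V_N$ whose vectors $f_{V_a}$ have pairwise distance greater than $\gamma$. By maximality, these vectors form a $\gamma$-cover. By averaging, some list $T$ is good for at least $N/2$ members of the family. Two of these members cannot have the same function $\ell^T_V$, since (1) would place their vectors within distance $\gamma$. Lemma 2 therefore gives
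$$
\ln N\le\ln2+rd\ln\big(50d(r+1)^d\big)\le Cd^2r\ln s\le Cd^3\ln^2(s)/\gamma^2.\qquad\square
$$

If $s<d$, Theorem 1 is immediate because its left side is at most one. Otherwise, apply Lemma 1(b) to $\mathcal G=\{\ell_V\}$ with $P=\mu$ and $k=s$. Lemma 3 permits $K=Cd^3\ln^2s$, which proves the theorem. $\blacksquare$

### 4.2 Proof of Theorem 2 and Corollary 1

We pass from the whole matrix to the observed entries in three stages. Their deviations are
$$
\begin{aligned}
\xi_1&=\max_V\Big|\min_U\sqrt{L_{\hat\mu,\nu}(U,V)}-\min_U\sqrt{L_{\mu,\nu}(U,V)}\Big|,\\
\xi_2&=\max_U\Big|\min_V\sqrt{L_{\hat\mu,\hat\nu}(U,V)}-\min_V\sqrt{L_{\hat\mu,\nu}(U,V)}\Big|,\\
\xi_3&=\max_{U,V}\Big|\sqrt{L_{\mathcal O}(U,V)}-\sqrt{L_{\hat\mu,\hat\nu}(U,V)}\Big|.
\end{aligned}
$$
For fixed $V$, the rows can be optimized separately. Hence $\min_UL_{\mu,\nu}(U,V)=\mathrm E_{i\sim\mu}\ell_V(i)$, and likewise for $\hat\mu$. Theorem 1 thus bounds $\|\xi_1\|$. To bound $\|\xi_2\|$, condition on $\hat\mu$ and apply Theorem 1 to $M^\top$, with row distribution $\nu$ and column distribution $\hat\mu$.

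For $\xi_3$, condition on $\hat\mu$ and $\hat\nu$. The errors at $2q$ positions of the sampled submatrix are determined by the signs of $2q$ quadratics in at most $2sd$ variables. By Lemma 7, we can use Lemma 1(a) with $\Pi=(200q)^{2sd}$. Altogether,
$$
\|\xi_1\|,\ \|\xi_2\|\le C\ln^2(s)\sqrt{d^3/s},\qquad\|\xi_3\|\le C\sqrt{sd\ln(q)/q}.\tag{2}
$$
Let $\xi=\xi_1+\xi_2+\xi_3$. Minimizing over the remaining variables at each stage gives
$$
\big|\sqrt{\hat\Delta}-\sqrt\Delta\big|\le\xi.\tag{3}
$$

We turn to the completion. The definitions of $\xi_3$ and $\xi_2$ imply
$$
\min_V\sqrt{L_{\hat\mu,\nu}(\tilde U,V)}\le\sqrt{\hat\Delta}+\xi_3+\xi_2.\tag{4}
$$
Condition on Steps 1–3. For a column $j$, let $\zeta_j$ be the deviation, on the sample of Step 4, of the class $\{i\mapsto\mathbf 1[M_{ij}\langle\tilde u_i,v\rangle\le0]:v\in\mathbb R^d\}$. Lemma 1(a) with $\Pi=(100t)^d$ gives $\|\zeta_j\|\le C\sqrt{d\ln(t)/t}$.

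The vector $\hat v_j$ minimizes the sample error, so the square root of its error under $\hat\mu$ exceeds the best possible value by at most $2\zeta_j$. Put $\xi_4=(\sum_j\nu_j\zeta_j^2)^{1/2}$. The triangle inequality in $L^2(\nu)$ gives
$$
\sqrt{L_{\hat\mu,\nu}(\tilde U,\hat V)}\le\min_V\sqrt{L_{\hat\mu,\nu}(\tilde U,V)}+2\xi_4.\tag{5}
$$
Define $\xi_5$ in the same way for Step 5. The same argument, followed by the definition of $\xi_1$, gives
$$
\sqrt{L_{\mu,\nu}(\hat U,\hat V)}\le\min_U\sqrt{L_{\mu,\nu}(U,\hat V)}+2\xi_5\le\sqrt{L_{\hat\mu,\nu}(\tilde U,\hat V)}+\xi_1+2\xi_5.\tag{6}
$$
Both $\|\xi_4\|$ and $\|\xi_5\|$ are at most $C\sqrt{d\ln(t)/t}$. Combining (3)–(6), we obtain
$$
\sqrt{L_{\mu,\nu}(\hat U,\hat V)}\le\sqrt\Delta+2(\xi+\xi_4+\xi_5).\tag{7}
$$
By (2), we can choose first $s$ and then $q$ and $t$, all of the stated orders, so that $\|\xi_a\|\le\eta/10$ for $a=1,\dots,5$. Taking norms in (3) and (7) proves Theorem 2.

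For Corollary 1, Markov's inequality shows that $|\sqrt{\hat\Delta}-\sqrt\Delta|<2\eta$ with probability at least $3/4$.

- For (a), take $\eta=\sqrt\epsilon/2$ and accept exactly when $\hat\Delta=0$. A matrix of sign rank at most $d$ always gives $\hat\Delta=0$.
- For (b), take $\eta=\sqrt\epsilon/16$ and compare $\sqrt{\hat\Delta}$ with $0.85\sqrt\epsilon$.
- For (c), take $\eta=\epsilon/4$ and use $|\hat\Delta-\Delta|\le2|\sqrt{\hat\Delta}-\sqrt\Delta|$. $\blacksquare$

### 4.3 Proof of Theorem 3

Set $p=16\epsilon$, and choose $\epsilon_0$ so that $p\le10^{-5}$. Let $N=\lceil8d/p\rceil$. Then $8d\le pN\le9d$ and $N\le\min(m,n)$. Let $B$ be an $N\times N$ sign matrix whose entries are independently $+1$ with probability $p$.

The *graph* of a sign matrix is the bipartite graph formed by its $+1$ entries. A graph is *$h$-degenerate* if its vertices can be ordered so that each has at most $h$ earlier neighbors. A graph that is not $h$-degenerate has a subgraph of minimum degree at least $h+1$. Put
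$$
h=\lfloor(d-2)/4\rfloor,\qquad\kappa=(h+1)/2,\qquad\beta=10^{-6}.
$$
Since $d\ge14$, we have $\kappa\ge2$ and $\kappa\ge(d-1)/8\ge d/9$.

**Lemma 4.** *With probability at least $0.9$, the matrix $B$ differs from every matrix of sign rank at most $d$ in at least $pN^2/4$ entries.*

**Lemma 5.** *A sign matrix whose graph is $h$-degenerate has sign rank at most $4h+2$.*

**Lemma 6.** *With probability at least $0.98$, every set of $x$ vertices with $1\le x\le\beta N$ spans fewer than $\kappa x$ edges in the graph of $B$.*

Partition the $m$ rows into $N$ groups of size at least $m/(2N)$, and partition the columns likewise. Let $M$ equal $B_{ab}$ on the block formed by row group $a$ and column group $b$.

Suppose that a matrix $M'$ of sign rank at most $d$ differs from $M$ on a fraction $\delta$ of the entries. Choose one uniformly random representative from each group. The resulting submatrix of $M'$ has sign rank at most $d$, and it differs from $B$ in at most $4\delta N^2$ entries in expectation. On the event of Lemma 4, this forces $\delta\ge p/16=\epsilon$. The tester therefore rejects the random matrix $M$ with probability at least $0.9\cdot2/3=0.6$.

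Suppose that the tester makes at most $q$ queries. Each query reveals one entry of $B$. Let $G$ be the graph of the revealed $+1$ entries. A newly revealed entry is $+1$ with probability $p$ given the past, so $G$ has at most $pq$ edges in expectation.

If $G$ is $h$-degenerate, Lemma 5 shows that the $N\times N$ sign matrix with graph $G$ has sign rank at most $d$. Its expansion into blocks has the same sign rank and agrees with all the answers. A one-sided tester cannot reject in this case.

Rejection thus requires a nonempty set of $x$ vertices spanning at least $\kappa x$ edges of $G$. On the event of Lemma 6 we must have $x>\beta N$, so $G$ has at least $\kappa\beta N$ edges. Markov's inequality now gives
$$
0.6\le0.02+\frac{pq}{\kappa\beta N}.
$$
Since $\kappa\ge d/9$ and $N\ge8d/p$, it follows that $q\ge\beta d^2/(2p^2)$. Substituting $p=16\epsilon$ completes the proof. $\blacksquare$

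## 5 Conclusion

We have shown that the sign rank can be tested, and the distance to sign rank $d$ estimated, from $\mathrm{poly}(d/\epsilon)$ entries. For one-sided testers, $\tilde O(d^4/\epsilon^2)$ queries suffice, and $\Omega(d^2/\epsilon^2)$ are necessary when $d\ge14$. These bounds determine the exponent of $1/\epsilon$ and leave the exponent of $d$ between two and four. Our lower bound does not apply to testers with two-sided error, whose exact complexity also remains open.

## References

- M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.
- N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.
- N. Alon, E. Fischer, and I. Newman. Efficient testing of bipartite graphs for forbidden induced subgraphs. *SIAM J. Comput.*, 2007.
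- N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.
- M.-F. Balcan, Y. Li, D. Woodruff, and H. Zhang. Testing matrix rank, optimally. *SODA*, 2019.
- B. Barak, M. Hardt, T. Holenstein, and D. Steurer. Subsampling mathematical relaxations and average-case complexity. *SODA*, 2011.
- S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
- J. Baxter. A model of inductive bias learning. *JAIR*, 2000.
- S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 2002.
- A. Bhangale and S. Kopparty. The complexity of computing the minimum rank of a sign pattern matrix. arXiv preprint, 2015.
- A. Bogdanov and L. Trevisan. Lower bounds for testing bipartiteness in dense graphs. *CCC*, 2004.
- N. H. Bshouty. Nonadaptive one-sided testing of binary rank. arXiv:2611.14163, 2026.
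- V. Cohen-Addad, C. Fan, S. Ghoshal, E. Lee, A. de Mesmay, A. Newman, and T. C. Wang. A PTAS for $\ell_0$-low rank approximation: Solving dense CSPs over reals. *SODA*, 2024.
- R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.
- L. Gishboliner and A. Shapira. Removal lemmas with polynomial bounds. *STOC*, 2017.
- O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *JACM*, 1998.
- J. E. Goodman and R. Pollack. Upper bounds for configurations and polytopes in $\mathbb R^d$. *Discrete Comput. Geom.*, 1986.
- J. E. Goodman, R. Pollack, and B. Sturmfels. Coordinate representation of order types requires exponential storage. *STOC*, 1989.
- P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- R. Krauthgamer and O. Sasson. Property testing of data dimensionality. *SODA*, 2003.
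- A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. *NIPS*, 2013.
- J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
- A. Maurer, M. Pontil, and B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.
- M. Parnas. Testing the binary rank with polynomial query complexity. arXiv:2609.10496, 2026.
- M. Parnas, D. Ron, and A. Shraibman. Property testing of the Boolean and binary rank. *Theory Comput. Syst.*, 2021.
- R. Paturi and J. Simon. Probabilistic communication complexity. *JCSS*, 1986.
- M. Rudelson and R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. *JACM*, 2007.
- N. Srebro, N. Alon, and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. *NIPS*, 2004.
- N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.
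- V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
- Y. Wan, J. Yi, and L. Zhang. Matrix completion from non-uniformly sampled entries. arXiv:1806.10308, 2018.
- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- O. Weller, M. Boratko, I. Naim, and J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv preprint, 2025.

## Appendix A. Supplementary Analysis

We record three standard facts and then prove the remaining lemmas.

### A.1 Supporting Theorems

**Lemma 7** (Warren, 1968; see Matoušek, 2002, Theorem 6.2.1). *Consider $a$ real polynomials of degree at most $D\ge1$ in $b$ variables. If $a\ge b\ge2$, they realize at most $(50Da/b)^b$ sign vectors in $\{-1,0,+1\}^a$.*

Consequently, $(50Da)^b$ is an upper bound for all $a,b\ge1$. The remaining cases follow from the elementary bounds $3^a$ when $a<b$ and $2Da+1$ when $b=1$.

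**Lemma 8** (Gordan's theorem). *For $w_1,\dots,w_r\in\mathbb R^d$, the system $\langle u,w_b\rangle>0$, $b\in[r]$, has no solution if and only if $\sum_b\lambda_bw_b=0$ for some nonzero $\lambda\ge0$.*

**Lemma 9** (Maximal inequality). *Let each of $Y_1,\dots,Y_N$ be a linear combination of independent uniform signs, with coefficient vector of Euclidean norm at most $\rho$. Then $\|\max_a|Y_a|\|\le2\rho\sqrt{\ln(2N)}$.*

This follows from the sub-Gaussian bound $\mathrm E\exp(Y_a^2/(4\rho^2))\le\sqrt2$ and Jensen's inequality.

### A.2 Proof of Lemma 1

Let $X'$ be an independent copy of $X$. For a fixed $g$ with $Pg>0$,
$$
\mathrm E\big(\sqrt{P_{X'}g}-\sqrt{Pg}\big)^2\le\frac{\mathrm{Var}(P_{X'}g)}{Pg}\le\frac1k.
$$
The left side is zero if $Pg=0$. Apply this bound, conditionally on $X$, to a function attaining $\mathrm{dev}_X(\mathcal G)$. Using $|\sqrt a-\sqrt b|\le|a-b|/\sqrt{a+b}$ with the convention $0/0=0$, we get
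$$
\|\mathrm{dev}_X(\mathcal G)\|\le\frac1{\sqrt k}+\bigg\|\max_g\frac{|P_Xg-P_{X'}g|}{\sqrt{P_Xg+P_{X'}g}}\bigg\|.
$$
Let $\sigma_1,\dots,\sigma_k$ be independent uniform signs. For $f\in\mathbb R^{2k}$, define
$$
Z(f)=\frac1k\sum_{a=1}^k\sigma_a(f_a^2-f_{k+a}^2),\qquad R(f)=\Big(\frac1k\sum_{a=1}^{2k}f_a^2\Big)^{1/2}.
$$
Exchanging the $a$-th points of $X$ and $X'$ preserves their joint law and the denominator above. Hence
$$
\|\mathrm{dev}_X(\mathcal G)\|\le\frac1{\sqrt k}+\max_z\bigg\|\max_{f\in\mathcal F(z)}\frac{|Z(f)|}{R(f)}\bigg\|.\tag{8}
$$
From now on $z$ is fixed.

**Part (a).** For a binary vector $f$, we have $\sum_a(f_a^2-f_{k+a}^2)^2\le kR(f)^2$. The coefficient vector of $Z(f)/R(f)$ therefore has norm at most $k^{-1/2}$. By Lemma 9, the right side of (8) is at most $k^{-1/2}+2\sqrt{\ln(2\Pi)/k}\le4\sqrt{\ln(2\Pi)/k}$.

**Part (b).** Let $f,f'$ be nonnegative vectors within distance $\gamma$ in the maximum norm. Then $|f_a^2-f_a'^2|\le\gamma(f_a+f'_a)$ for every $a$. It follows that the coefficient vector of $Z(f)-Z(f')$ has norm at most
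$$
\gamma\sqrt{2/k}\,\big(R(f)+R(f')\big).\tag{9}
$$

Let $J=\lceil\log_2k\rceil$ and $\gamma_l=2^{-l}$, so that $\gamma_J/2\ge1/(4k)$. For $1\le l\le J$, take a $(\gamma_l/2)$-cover of $\mathcal F(z)$. Subtract $\gamma_l/2$ from each coordinate of each center, and replace negative coordinates by zero. Every $f\in\mathcal F(z)$ then has an approximant $f^{(l)}$, from a set of size at most $\exp(4K/\gamma_l^2)$, such that
$$
0\le f^{(l)}\le f\le f^{(l)}+\gamma_l
$$
in every coordinate. This also holds for $l=0$ with $f^{(0)}=0$. Approximating from below ensures that $R(f^{(l)})\le R(f)$.

Define
$$
W_l=\max_{f\in\mathcal F(z)}\frac{|Z(f^{(l)})-Z(f^{(l-1)})|}{R(f^{(l)})+R(f^{(l-1)})}.
$$
The maximum involves at most $\exp(5K/\gamma_l^2)$ pairs, and the vectors in each pair are within distance $2\gamma_l$. By (9) and Lemma 9,
$$
\|W_l\|\le4\gamma_l\sqrt{2/k}\,\sqrt{6K/\gamma_l^2}\le14\sqrt{K/k}.
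$$
Moreover, (9) and the Cauchy–Schwarz inequality give $|Z(f)-Z(f^{(J)})|\le2\sqrt2\,\gamma_JR(f)\le3R(f)/k$. Telescoping yields
$$
\max_{f\in\mathcal F(z)}\frac{|Z(f)|}{R(f)}\le\frac3k+2\sum_{l=1}^JW_l.
$$
Substituting this into (8) proves part (b). $\square$

### A.3 Proof of Lemma 2

Write $T=(j_1,\dots,j_r)$, and let $W\in\mathbb R^{r\times d}$ have rows $w_b=v_{j_b}$. The number $r(1-\ell_V^T(i))$ is the largest size of a set $A\subseteq[r]$ for which the system
$$
y_b\langle u,w_b\rangle>0\qquad(b\in A)\tag{10}
$$
is feasible, where $y_b=M_{ij_b}$. We claim that the signs of the square minors of $W$ determine the feasibility of (10) for every $A$ and every sign vector $y$.

By Lemma 8, the system is infeasible exactly when $\sum_{b\in A}\lambda_by_bw_b=0$ for some nonzero $\lambda\ge0$. Choose such a $\lambda$ with minimal support $A'$. The linear relations among $(w_b)_{b\in A'}$ form a one-dimensional space. Otherwise, adding a suitable multiple of a second relation would shrink the support while keeping $\lambda$ nonnegative and nonzero.

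Thus (10) is infeasible exactly when some nonempty $A'\subseteq A$ indexes rows of rank $|A'|-1$ whose relation has sign vector $\pm(y_b)_{b\in A'}$. The rank of every submatrix is determined by which minors vanish. For $|A'|=1$, the condition just says that the row is zero. For $|A'|>1$, choose $|A'|-1$ coordinates on which the rows still have rank $|A'|-1$. By Cramer's rule, the coefficients of the relation are the corresponding minors with alternating signs. This proves the claim.

The number of square minors is at most $\sum_a\binom da r^a=(r+1)^d$. Each has degree at most $d$ in the $rd$ entries of $W$. Lemma 7 gives the stated count. $\square$

### A.4 Proof of Lemma 4

Let $w=pN^2\ge8dN$. By Chebyshev's inequality, the number of $+1$ entries of $B$ lies in $[3w/4,5w/4]$ except with probability $16/w$.

Suppose this holds and a sign matrix $B'$ differs from $B$ in fewer than $w/4$ entries. Then $B'$ has at most $3w/2$ entries equal to $+1$, and at least $w/2$ of them are also $+1$ in $B$. For a fixed $B'$ with at most $3w/2$ such entries, the latter event has probability at most
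$$
2^{3w/2}p^{w/2}=(8p)^{w/2}\le(8p)^{4dN}.
$$
Apply Lemma 7 to $N^2$ quadratics in $2dN$ variables. It shows that at most $(50N/d)^{2dN}\le(450/p)^{2dN}$ matrices $B'$ have sign rank at most $d$. The total failure probability is therefore at most
$$
16/w+(28800p)^{2dN}<0.1,
$$
because $p\le10^{-5}$ and $N\ge8d/p$. $\square$

### A.5 Proof of Lemma 5

We use the polynomial representation of rows with few sign changes (Alon et al., 1985), once for the rows and once for the columns. Order all vertices so that each has at most $h$ earlier neighbors. Let $a_i$ be the position of row $i$ in this order, and let $b_j$ be the position of column $j$. For row $i$, define
$$
P_i(x)=-\prod_{j\text{ an earlier neighbor of }i}\big((x-j)^2-\tfrac14\big).
$$
This polynomial has degree at most $2h$. It is positive at the earlier neighbors of $i$ and negative at all other integers. Define $Q_j$ in the same way for column $j$, and set
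$$
A_{ij}=\theta^{a_i}P_i(j)+\theta^{b_j}Q_j(i).
$$
Each summand defines a matrix of rank at most $2h+1$. For sufficiently large $\theta$, the term belonging to the later of the two vertices determines the sign of $A_{ij}$. That term is positive if $(i,j)$ is an edge and negative otherwise. Hence $A$ has the required signs and rank at most $4h+2$. $\square$

### A.6 Proof of Lemma 6

A binomial variable with mean at most $\lambda$ is at least $a>0$ with probability at most $(e\lambda/a)^a$. A set of $x$ vertices contains at most $x^2/4$ row–column pairs. Since $p\le9d/N$ and $\kappa\ge d/9$, such a set spans at least $\kappa x$ edges with probability at most
$$
\Big(\frac{e\,x\,p}{4\kappa}\Big)^{\kappa x}\le\Big(\frac{56x}{N}\Big)^{\kappa x}\le\Big(\frac{56x}{N}\Big)^{2x}.
$$
The last step uses $x\le\beta N$ and $\kappa\ge2$. There are at most $(2eN/x)^x$ sets of size $x$. The union bound therefore gives a failure probability of at most
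$$
\sum_{1\le x\le\beta N}\Big(\frac{17100\,x}{N}\Big)^x\le\sum_{x\ge1}0.0171^x<0.02.\qquad\square
$$
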